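# Finite but Doubly Exponential Path Length in Safe Zeroth-Order Convex Optimization with Ellipsoidal Local Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe zeroth-order method SZO-QQ minimizes a linear objective under unknown smooth convex constraints by optimizing over intersections of feasible balls. Its authors left open whether its iterates converge and have finite length. Assuming a strictly feasible start and a bounded sublevel set, we prove both properties, also when each constraint uses its own ellipsoid in place of a ball. We then construct linear programs, with very many constraints, that show how far this result can be improved. In dimension $d$, the worst-case ratio of length to diameter for balls lies between $2^{\Omega(d)}$ and $d^{O(d)}$. For ellipsoids whose matrices have condition number at most $\kappa$, it is doubly exponential in $d$ for every $\kappa>1$. For fixed $d\ge3$ and $\kappa\to\infty$, its exact order is $\kappa^{2^{d-3}}$.

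## I. Introduction

When a controller or a production process is tuned by experiment, the constraints can often be measured but not written down, and no trial may violate them. For convex problems of this kind, Guo, Jiang, Kamgarpour and Ferrari-Trecate [1] proposed SZO-QQ, a finite-difference relative of the moving balls method [2]. They proved that the objective values converge to the minimum. A footnote to their Theorem 2 leaves the convergence of the iterates open: they obtain $\sum_k\|x_{k+1}-x_k\|^2<\infty$, whereas finite length, $\sum_k\|x_{k+1}-x_k\|<\infty$, would settle it. We study this question for SZO-QQ and for its natural refinement in which each constraint has its own curvature matrix.

Two techniques are commonly used for such questions. The first is the Łojasiewicz inequality, which gives convergence of moving balls for semi-algebraic data [3] and of general descent methods for analytic functions [4]. Smooth convex functions need not satisfy it [5], and several classical methods fail to converge on them [6].

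The second is monotonicity of distances, used for a variant of moving balls in [7]. Sequences that approach each of their later points monotonically are called self-contracted. Bounded ones have finite length in finite-dimensional Euclidean spaces [9], [10] and normed spaces [11]. See [12] for relaxations and [13] for gradient descent. With ellipsoids, however, the relevant metric depends on the Lagrange multipliers and changes at every step. The variable-metric theory of [8] needs a summability condition on these changes, which is not available here.

*Contributions:* Let $\Gamma(d,\kappa)$ be the worst-case ratio of the length of the iterates to the diameter of the initial sublevel set, under the assumptions of Section II. We give:

1. a proof that the iterates have finite length and converge to a minimizer, without the constraint qualification in [1, Assumption 4];
2. examples and upper bounds showing that $\Gamma(d,\kappa)$ has exact order $\kappa^{2^{d-3}}$ for fixed $d\ge3$, that $\log_2\log_2\Gamma(d,\kappa)=d+O(\log d)$ for fixed $\kappa>1$, and that $2^{\Omega(d)}\le\Gamma(d,1)\le d^{O(d)}$;
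3. the tool behind the general upper bound, an inequality for arbitrary finite sequences that uses neither of the two techniques above.

The upper bound for $\kappa=1$ adapts the argument of [9], [10]. We also recall exponentially long self-contracted curves from unpublished work of Angel, Bubeck, Merchán and Nazarov. In the lower bound for $\kappa=1$ we therefore claim only the realization by SZO-QQ. To our knowledge, the general inequality and the doubly exponential examples are new.

*Notations:* The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_j$, and $\|x\|_H^2=x^\top Hx$.

## II. Problem Formulation

For $d\ge2$, consider

$$\min_{x\in\mathbb R^d} f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$

As in [1], $f_0$ is known and linear, and the convex functions $f_1,\dots,f_m$ are accessed through their values. We take $f_0$ nonconstant.

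**Assumption 1.** For $i\ge1$, the function $f_i$ is differentiable and $L$-Lipschitz, and a known matrix $H_i\succ0$ satisfies
$$f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\tfrac12\|y-x\|_{H_i}^2\quad\text{for all }x,y\in\mathbb R^d.$$
With $h_i:=\lambda_{\min}(H_i)$, we have $\lambda_{\max}(H_i)\le\kappa h_i$.

**Assumption 2.** The initial point satisfies $f_i(x_0)<0$ for all $i\ge1$.

**Assumption 3.** The set $\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ has finite diameter $R$.

**Remark 1.** Assumptions 1–3 of [1] give the case $H_i=M_iI$, in which $\kappa=1$.

## III. The Zeroth-Order Algorithm

### A. Local feasible set construction

At a strictly feasible point $x_k$, let $r_k=\min_{i\ge1}(-f_i(x_k))/L$ and choose any $0\le\nu_k\le2r_k/(\kappa\sqrt d)$. Let $G_i$ be the vector with entries $(f_i(x_k+\nu_ke_j)-f_i(x_k))/\nu_k$, or the exact gradient if $\nu_k=0$. Applying Assumption 1 to each entry gives

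$$\|G_i\|\le\sqrt d\,L,\qquad\|G_i-\nabla f_i(x_k)\|\le h_ir_k.\tag{2}$$

The local feasible set is the intersection of ellipsoids

$$\mathcal S(x_k)=\bigcap_{i=1}^m\{x:f_i(x_k)+G_i^\top(x-x_k)+2\|x-x_k\|_{H_i}^2\le0\}.$$

The next lemma follows [1, Theorem 1].

**Lemma 1.** Every $x\in\mathcal S(x_k)$ is strictly feasible.

*Proof.* If $\|x-x_k\|<r_k$, use the Lipschitz bound. Otherwise, (2) bounds the error in the linear term by $h_i\|x-x_k\|^2$. Assumption 1 then gives $f_i(x)\le-\frac12\|x-x_k\|_{H_i}^2<0$. ∎

### B. The algorithm

Given $\mu\ge0$, we iterate without a stopping test:

$$x_{k+1}=\arg\min_{x\in\mathcal S(x_k)}\ f_0(x)+\mu\|x-x_k\|^2.\tag{3}$$

The minimizer is unique even for $\mu=0$, because $\mathcal S(x_k)$ is compact and strictly convex. SZO-QQ is the case $H_i=M_iI$, $\mu>0$, $\nu_k=\min\{2r_k/\sqrt d,1/k\}$.

Write $\Delta_k=x_{k+1}-x_k$. We define $\Gamma(d,\kappa)$ as the supremum of $R^{-1}\sum_{k\ge0}\|\Delta_k\|$ over all problems satisfying Assumptions 1–3 and all admissible $\mu$ and $\nu_k$.

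## IV. Theoretical Convergence Analysis

### A. Iterates converging to a minimizer

We start with a geometric inequality. It says that if a path is much longer than its diameter, then its points are on average close to the convex hull of their successors.

**Theorem 1.** Let $0<R\le\ell$. Suppose $y_0,\dots,y_N\in\mathbb R^n$ have diameter at most $R$ and $\sum_k\|y_{k+1}-y_k\|\le\ell$. Then

$$\sum_{k=0}^{N-1}\operatorname{dist}\big(y_k,\operatorname{conv}\{y_{k+1},\dots,y_N\}\big)\le2n^3\,\ell\,(R/\ell)^{2^{1-n}}.$$

The proof is in Appendix A. Each distance is witnessed by a separating direction, and a single fixed direction can witness a total of at most $R$. We release the $n-1$ degrees of freedom of the direction one at a time, and each release costs a square root.

**Remark 2.** Let $f$ be any differentiable convex function on $\mathbb R^n$. Suppose a bounded sequence has $\nabla f(y_k)\ne0$ and satisfies the descent condition of [4],
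$$f(y_k)-f(y_{k+1})\ge c\,\|\nabla f(y_k)\|\,\|y_{k+1}-y_k\|,\qquad 0<c\le1.$$
By convexity, the $k$-th distance in Theorem 1 is at least $c\|y_{k+1}-y_k\|$. Hence the length is at most $(2n^3/c)^{2^{n-1}}$ times the diameter, with no Łojasiewicz assumption.

**Theorem 2.** Under Assumptions 1–3, the iterates (3) have finite length and converge to a minimizer of (1). Moreover,

$$\Gamma(d,\kappa)\le(64d^7\kappa)^{2^{d-3}},\qquad\Gamma(d,1)\le112\,d^2\,(70d^{3/2})^d.$$

The proof is in Appendix C. The bounds do not depend on $m$, $\mu$, $L$ or the initial constraint values. The following example shows that summability of $\|\Delta_k\|$ cannot be improved to any smaller power.

**Example 1.** Let $x=(p,\gamma)\in\mathbb R^2$, $f_0=\gamma$ and $f_1=\phi(p)-\gamma$. Here $\phi(p)=e^{-1/|p|}$ for $|p|\le\frac12$, with $\phi(0)=0$, and $\phi$ is continued by its tangents. Use $H_1=MI$ with $M\ge\sup\phi''$, exact gradients and $p_0>0$.

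Stationarity in (3) gives $0\le p_k-p_{k+1}\le\phi'(p_k)/(4M)\le p_k/4$. By Theorem 2, $p_k\to0$, so $\sum_k(p_k-p_{k+1})/p_k=\infty$. For $0<s<1$, the flatness of $\phi$ gives $(p_k-p_{k+1})^{1-s}=O(p_k)$. Therefore $\sum_k\|\Delta_k\|^s=\infty$.

### B. Lower bounds on the length

**Theorem 3.** Let $d\ge3$.

1. If $\kappa\ge144d^3$, then
$$\Gamma(d,\kappa)\ge\frac1{18}\Big(\frac{\kappa}{144d^3}\Big)^{2^{d-3}}.$$
2. Let $\kappa>1$ and $J=1+\big\lceil2\log_2\big(5d\,\frac{\kappa+1}{\kappa-1}\big)\big\rceil$. If $d\ge2J+3$, then
$$\Gamma(d,\kappa)\ge\tfrac1{18}\,2^{2^{d-2J-2}}.$$
3. For balls, $\Gamma(d,1)\ge\frac16\,2^{(d-3)/4}$.

For every prescribed $\mu\ge0$, each bound is achieved on a linear program, whatever the choice of $\nu_k$.

Part 1 matches the exponent of $\kappa$ in Theorem 2. Part 2 shows that the bound $d^{O(d)}$ for balls fails under any fixed amount of anisotropy. We prove the theorem in the next section.

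## V. Worst-Case Examples

### A. Paths that the algorithm can follow

**Definition 1.** A *guided path with margin $c>0$* is a pair of maps $P,v:[0,T]\to\mathbb R^n$ with the following properties. The map $P$ is continuous and piecewise $C^1$. Both $P'$ and $v$ are right-continuous, with one-sided limits and finitely many jumps. For some $\tau>0$,

$$v(t)^\top(P(s)-P(t))\ge c\min\{s-t,\tau\}\qquad(0\le t<s\le T).\tag{4}$$

Letting $s\downarrow t$ gives $v^\top P'\ge c$. Thus the angle $\alpha(t)$ between $v(t)$ and $P'(t)$ is acute.

**Lemma 2.** Suppose a guided path in $\mathbb R^{d-1}$ has length $\ell$, diameter at most $2$, and $\sin\alpha(t)\le\frac{\kappa-1}{\kappa+1}$ for all $t$. For every $\mu\ge0$, there is a linear program in $\mathbb R^d$ satisfying Assumptions 1–3, with $R\le3$, on which the iterates (3) have length at least $\ell/2$.

The proof is in Appendix D. It remains to build long paths with a controlled angle.

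### B. Two ways to increase the margin

Both operations below add small, fast oscillations. They move the path by $O(\rho)$, where $\rho>0$ can be arbitrarily small. The first spends one dimension to replace the margin by its square root.

**Lemma 3.** Let $(P,v)$ have margin $c^2$, where $0<c\le1$, and let the first coordinate of $v$ equal $1$. For all small $\rho$, there is a guided path
$$\tilde P=(P+\phi e_1,\,b),\qquad\tilde v=(v,\,\theta)$$
with margin $c$. The scalar functions satisfy $|\phi|,|b|\le2\rho$, $|\phi'|\le2$, $|b'|\le1$ and $|\theta|\le2$. The total variation of $b$ is at least $T/3$.

*Proof.* Divide time into strokes, each consisting of a pause of duration $c\rho$ followed by a sweep of duration $\rho$. Let $\chi=(-1)^i$ on stroke $i=0,1,\dots$. Starting from $b(0)=z(0)=0$, set
$$(b',z')=(0,c)\ \text{ on pauses},\qquad(b',z')=(\chi,0)\ \text{ on sweeps}.$$
Define
$$\phi(t)=\frac{b(t)^2}{2\rho}+z(t)-\frac{c^2t}{1+c},\qquad\theta(t)=c\chi(t)-\frac{b(t)}\rho.$$
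Then $0\le b\le\rho$ and $0\le\phi\le2\rho$, and the bounds on $\phi'$, $b'$ and $\theta$ follow directly. The variation of $b$ is at least $T/(1+c)-\rho\ge T/3$ for small $\rho$.

For $t<s$, put $w=b(s)-b(t)$. Expanding gives

$$\begin{aligned}\tilde v(t)^\top(\tilde P(s)-\tilde P(t))={}&\Big[v(t)^\top(P(s)-P(t))-\frac{c^2(s-t)}{1+c}\Big]\\&+\Big[\frac{w^2}{2\rho}+c\chi(t)w+z(s)-z(t)\Big].\end{aligned}$$

Suppose $s-t\le\tau$, so that the first bracket is nonnegative. Until the pause of the next stroke ends, $c\chi(t)w+z(s)-z(t)=c(s-t)$. After that time, $z(s)-z(t)\ge c^2\rho$, while $w^2/(2\rho)-c|w|\ge-c^2\rho/2$. So the second bracket is at least $c\min\{s-t,c\rho/2\}$.

If $s-t>\tau$, the left-hand side is at least $c^2\tau-4\rho$, which exceeds $c^2\rho/2$ for small $\rho$. Thus (4) holds with margin $c$ and with $c\rho/2$ in place of $\tau$. ∎

The second operation spends two dimensions to double the margin. It appends the same vector to $P'$ and to $v$, so repeating it brings their directions together.

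**Lemma 4.** Let $(P,v)$ have margin $c$, and let $b(t)=\rho\sqrt{2c}\,(\cos(t/\rho),\sin(t/\rho))$. For $\rho\le\tau/3$, the pair $\tilde P=(P,b)$, $\tilde v=(v,b')$ has margin $2c$.

*Proof.* With $u=(s-t)/\rho$, we have $b'(t)^\top(b(s)-b(t))=2c\rho\sin u$. Also $u+2\sin u\ge\min\{2u,1\}$, as one checks separately on $[0,1]$, $[1,\pi]$ and $[\pi,\infty)$.

For $s-t\le\tau$, the new left-hand side of (4) is therefore at least $2c\min\{s-t,\rho/2\}$. For $s-t>\tau$, it is at least $c\tau-2c\rho\ge c\rho$. ∎

### C. Proof of Theorem 3

Fix $n\ge2$ and $0<c\le1$, and put $T=c^{-2^{n-1}}$. The one-dimensional path $P(t)=t/T$, $v=1$ on $[0,T]$ has diameter $1$ and margin $1/T$. Applying Lemma 3 a total of $n-1$ times gives a path in $\mathbb R^n$ with

$$\text{margin }c,\qquad\text{length}\ge T/3,\qquad\|P'\|\le3n,\qquad\|v\|\le2\sqrt n.\tag{5}$$

In each construction below, we take the parameters $\rho$ small enough to keep the final diameter at most $2$.

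*Part 1.* Take $n=d-1$ and $c=12d^{3/2}/\sqrt\kappa$. Then $\cos\alpha\ge c/(6n^{3/2})\ge2/\sqrt\kappa$, so
$$\frac{1+\sin\alpha}{1-\sin\alpha}\le\frac4{\cos^2\alpha}\le\kappa.$$
This is the angle condition of Lemma 2. We obtain $\Gamma(d,\kappa)\ge T/18$, where $T=(\kappa/(144d^3))^{2^{d-3}}$.

*Part 2.* Take $n=d-1-2J$ and $c=\frac12$ in (5), and apply Lemma 4 a total of $J$ times. The new velocity and guide are $(P',V)$ and $(v,V)$, where $\|V\|^2=2^J-1\ge2^{J-1}$. Hence
$$\sin\alpha\le\frac{\|P'-v\|}{\|V\|}\le\frac{5d}{2^{(J-1)/2}}\le\frac{\kappa-1}{\kappa+1}.$$
The length is still at least $T/3$, with $T=2^{2^{d-2J-2}}$. Lemma 2 gives the claim.

*Part 3.* Start from $P(t)=t$, $v=1$ on $[0,1]$, and apply Lemma 4 a total of $j=\lfloor(d-2)/2\rfloor$ times. Append a zero coordinate if needed. The guide equals the velocity, so $\alpha=0$. The length is $\sqrt{2^{j+1}-1}\ge2^{(d-3)/4}$, and Lemma 2 applies with $\kappa=1$. ∎

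**Remark 3.** These examples use very many constraints, and their objective is scaled according to $\mu$. Since the constraints are affine, the matrices $H_i$ are valid but not tight curvature bounds. We claim no lower bound for bounded $m$.

## VI. Conclusions

Under Assumptions 1–3, the iterates of SZO-QQ and of its ellipsoidal version converge to a minimizer along a path of finite length. No bound on the ratio of length to diameter that depends only on $d$ and $\kappa$ can be subexponential in $d$ for balls, or less than doubly exponential once $\kappa>1$. Two questions remain: the growth of this ratio for a fixed number of constraints, and the gap between $2^{\Omega(d)}$ and $d^{O(d)}$ for SZO-QQ itself.

## Appendix

### A. Proof of Theorem 1

Let $\sigma_k(u)=\min_{k\le j\le N}u^\top y_j$. This function is concave in $u$ and nondecreasing in $k$. An *$s$-slice* is a subset of $[-1,1]^n$ obtained by fixing $n-s$ coordinates. For a slice $Q$, define

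$$\varphi_k^Q(y)=\min_{u\in Q}\{u^\top y-\sigma_k(u)\},\qquad E_k(Q)=\varphi_k^Q(y_k)-\varphi_{k+1}^Q(y_k)\ge0,$$

and $E(Q)=\sum_{k<N}E_k(Q)$. With $\varrho=R/\ell$, we prove by induction that every $s$-slice satisfies

$$E(Q)\le\big(\sqrt n+s(s+1)\big)\,\ell\,\varrho^{2^{-s}}.\tag{6}$$

For $s=0$ we have $Q=\{u\}$ and $E(Q)=\sigma_N(u)-\sigma_0(u)\le\sqrt nR$.

Let $s\ge1$, and let $I$ be the set of free coordinates of $Q$. Equip $Z=I\times[-1,1]$ with Lebesgue measure, of total mass $2s$. For $z=(i,b)\in Z$, let $Q_z\subset Q$ be the $(s-1)$-slice on which coordinate $i$ equals $b$. For $0<\eta\le2s$, define

$$\psi_k(y)=\inf_{A\subset Z,\ |A|=\eta}\ \frac1\eta\int_A\varphi_k^{Q_z}(y)\,dz,\qquad\Psi_k=\psi_k-\varphi_k^Q\ge0.$$

*The function $\Psi_k$ is $\eta$-Lipschitz.* Both $\psi_k$ and $\varphi_k^Q$ are Lipschitz. By Rademacher's theorem, it suffices to bound $\|\nabla\Psi_k(y)\|$ at points $y$ where both are differentiable.

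At such a point, every minimizer over $Q$ of the convex function $W(u)=u^\top y-\sigma_k(u)$ is a supergradient of $\varphi_k^Q$. So the minimizer is unique and equals $u^*=\nabla\varphi_k^Q(y)$. For $t\ge W(u^*)$, put
$$K_t=\{u\in Q:W(u)\le t\},\qquad A_t=\{z\in Z:\varphi_k^{Q_z}(y)\le t\}.$$
The measure $|A_t|$ is the sum of the widths of $K_t$ in the free coordinates. It is $0$ at $t=W(u^*)$ and $2s$ for large $t$. It is continuous in $t$, because each convex function $b\mapsto\varphi_k^{Q_{(i,b)}}(y)$ has a unique minimizer and hence takes each value at most twice.

Choose $t$ with $|A_t|=\eta$. Being a sublevel set of the integrand, $A_t$ attains the infimum defining $\psi_k(y)$. Moreover, $K_t$ has diameter at most $\eta$. For $z\in A_t$, a minimizer of $W$ over $Q_z$ lies in $K_t$, and thus within $\eta$ of $u^*$. Using it as a trial point gives, for all $w$,
$$\varphi_k^{Q_z}(y+w)\le\varphi_k^{Q_z}(y)+u^{*\top}w+\eta\|w\|.$$
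Averaging over $A_t$ yields $\psi_k(y+w)\le\psi_k(y)+u^{*\top}w+\eta\|w\|$. Hence $\|\nabla\psi_k(y)-u^*\|\le\eta$, as required.

*Induction step.* By definition,
$$E_k(Q)=\big[\psi_k(y_k)-\psi_{k+1}(y_k)\big]+\big[\Psi_{k+1}(y_k)-\Psi_k(y_k)\big].$$
Since $E_k(Q_z)\ge0$, the first bracket is at most $\eta^{-1}\int_ZE_k(Q_z)\,dz$. The second is at most
$$\Psi_{k+1}(y_{k+1})-\Psi_k(y_k)+\eta\|y_{k+1}-y_k\|.$$
We have $\Psi_0\ge0$. Also $\Psi_N(y_N)=0$, because $\sigma_N(u)=u^\top y_N$. Summing over $k$ gives
$$E(Q)\le\eta\ell+\frac{2s}\eta\sup_{z\in Z}E(Q_z).$$
The choice $\eta=2s\varrho^{2^{-s}}$ proves (6).

*Conclusion.* Suppose the $k$-th distance in the theorem is $\delta>0$. Some unit vector $v$ satisfies $v^\top(y_j-y_k)\ge\delta$ for all $j>k$. The vector $v/\|v\|_\infty$ lies in a facet $Q$ of the cube, so $\varphi_{k+1}^Q(y_k)\le-\delta$. Since $\varphi_k^Q(y_k)\ge0$, we get $E_k(Q)\ge\delta$. Now sum (6), with $s=n-1$, over the $2n$ facets, and use $\sqrt n+n(n-1)\le n^2$. ∎

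### B. Statement and proof of Lemma 5

Rescale $f_0$ and $\mu$ together so that $\|\nabla f_0\|=1$. Since $x_k$ is a Slater point of (3), there are multipliers $\lambda_i\ge0$, depending on $k$, with

$$\nabla f_0+\sum_i\lambda_iG_i+B_k\Delta_k=0,\qquad B_k:=2\mu I+4\sum_i\lambda_iH_i.\tag{7}$$

If $\Delta_k=0$ or $B_k=0$, then all multipliers vanish, which contradicts (7). So $\Delta_k\ne0$, and $B_k$ is positive definite with condition number at most $\kappa$. Define

$$F_k=f_0+\sum_i\lambda_if_i,\qquad g_k=-\nabla F_k(x_k),\qquad\Lambda_k=\sum_i\lambda_i,$$
$$q_k=\|\Delta_k\|_{B_k}^2,\qquad a_k=f_0(x_k)-f_0(x_{k+1}).$$

By (7), $g_k=B_k\Delta_k+\xi_k$, where $\xi_k=\sum_i\lambda_i(G_i-\nabla f_i(x_k))$.

**Lemma 5.** For all $k$ and all $y\in\mathbb R^d$,

$$g_k^\top(y-x_k)\ge\tfrac12q_k+f_0(x_{k+1})-F_k(y),\qquad a_k\ge\tfrac12q_k+\Lambda_kLr_k,\tag{8}$$

$$\|\xi_k\|\le\tfrac34\sqrt{d\kappa}\,\frac{q_k}{\|\Delta_k\|},\qquad\|g_k\|\le2\sqrt{d\kappa}\,\frac{q_k}{\|\Delta_k\|}.\tag{9}$$

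*Proof.* Complementary slackness and (7) give
$$F_k(x_k)=f_0(x_{k+1})+q_k-2\sum_i\lambda_i\|\Delta_k\|_{H_i}^2\ge f_0(x_{k+1})+\tfrac12q_k.$$
The two parts of (8) follow from the convexity of $F_k$ and from $f_i(x_k)\le-Lr_k$, respectively.

If $\lambda_i>0$, the $i$-th constraint of (3) is active. By (2),
$$Lr_k\le-f_i(x_k)\le\sqrt d\,L\|\Delta_k\|+2\kappa h_i\|\Delta_k\|^2.$$
Put $\epsilon=\|G_i-\nabla f_i(x_k)\|$ and $t=h_i\|\Delta_k\|$. Then $\epsilon\le h_ir_k\le\sqrt d\,t+2\kappa t^2/L$, and also $\epsilon\le2\sqrt d\,L$. Hence $\epsilon^2\le\sqrt d\,t\epsilon+4\sqrt d\,\kappa t^2$, which implies $\epsilon\le3\sqrt{d\kappa}\,t$.

Since $q_k\ge4\sum_i\lambda_ih_i\|\Delta_k\|^2$, the bound on $\xi_k$ follows. The bound on $g_k$ then follows from $\|B_k\Delta_k\|^2\le\lambda_{\max}(B_k)q_k\le\kappa q_k^2/\|\Delta_k\|^2$. ∎

### C. Proof of Theorem 2

By (8), $a_k>0$. So the iterates stay in the set of Assumption 3, and $\sum_ka_k\le R$. Since $F_k\le f_0$ on $\Omega$, Lemma 5 gives, for $j>k$,

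$$g_k^\top(x_j-x_k)\ge\tfrac12q_k+f_0(x_{k+1})-f_0(x_j)\ge\tfrac12q_k,\qquad\frac{q_k}{2\|g_k\|}\ge\frac{\|\Delta_k\|}{4\sqrt{d\kappa}}.\tag{10}$$

*Length for general $\kappa$.* Let $y_k$ be the orthogonal projection of $x_k$ onto the $(d-1)$-dimensional space $\nabla f_0^\perp$. For $k<N$, let $\delta_k=\operatorname{dist}(y_k,\operatorname{conv}\{y_{k+1},\dots,y_N\})$. We claim that
$$\frac{q_k}{2\|g_k\|}\le\delta_k+a_k.$$
If $\|g_k\|>1$, this follows from $a_k\ge q_k/2$. If $\|g_k\|\le1$, then (10) gives, for $j>k$,
$$g_k^\top(y_j-y_k)\ge g_k^\top(x_j-x_k)-\|g_k\|\big(f_0(x_k)-f_0(x_j)\big)\ge\tfrac12q_k-\|g_k\|a_k,$$
which proves the claim.

Let $\ell=\sum_{k<N}\|\Delta_k\|$, and assume $\ell\ge R$, since otherwise there is nothing to prove. Summing the claim and applying Theorem 1 with $n=d-1$ yields
$$\frac{\ell}{4\sqrt{d\kappa}}\le2(d-1)^3\ell\,(R/\ell)^{2^{2-d}}+R\le2d^3\ell\,(R/\ell)^{2^{2-d}}.$$
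Thus $\ell\le(64d^7\kappa)^{2^{d-3}}R$ for every $N$. In particular, $x_k$ converges to some $\bar x\in\Omega$.

*Optimality.* Taking $y=x_0$ in (8) gives $Lr_0\Lambda_k\le R(1+\|g_k\|)$. By (9), $\|g_k\|\le C(1+\Lambda_k)\|\Delta_k\|$ for a constant $C$ independent of $k$. Since $\Delta_k\to0$, the sequence $\Lambda_k$ is bounded and $g_k\to0$. Passing to the limit in (8) gives $f_0(\bar x)\le f_0(y)$ for all $y\in\Omega$.

*Length for $\kappa=1$.* Here $B_k=b_kI$. Substituting $g_k=b_k\Delta_k+\xi_k$ in (10) and expanding $\|x_j-x_{k+1}\|^2$ gives
$$\|x_j-x_{k+1}\|\le\|x_j-x_k\|+\|\xi_k\|/b_k\qquad(j>k).$$
By (2) and (9), $\|\xi_k\|/b_k\le\min\{r_k/4,\frac34\sqrt d\|\Delta_k\|\}$. By (7), either $b_k\|\Delta_k\|\ge\frac12$ or $\sqrt d\,L\Lambda_k\ge\frac12$. In these two cases, (8) gives $a_k\ge\|\Delta_k\|/4$ and $a_k\ge r_k/(2\sqrt d)$, respectively. In both, $\|\xi_k\|/b_k\le3\sqrt d\,a_k$. Summing, we obtain

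$$\|x_j-x_i\|\le\|x_j-x_k\|+3\sqrt d\,\big(f_0(x_k)-f_0(x_i)\big)\qquad(k<i<j).\tag{11}$$

Fix $k$. For $i>k$, put $u_i=(x_i-x_k)/\|x_i-x_k\|$ and $\zeta_i=-\nabla f_0^\top u_i\ge0$. Since $\|x_j-x_i\|\ge u_j^\top(x_j-x_i)$, inequality (11) implies $u_i^\top u_j\ge-3\sqrt d(\zeta_i+\zeta_j)$.

By Carathéodory's theorem, every $w\in\operatorname{conv}\{u_i:i>k\}$ is a convex combination of at most $d+1$ of these vectors. Hence
$$\|w\|\ge\|w\|^2\ge\frac1{d+1}-6\sqrt d\,\|w\|,$$
so $\|w\|\ge\omega:=1/(14d^{3/2})$. By separation, some unit vector has inner product at least $\omega$ with every $u_i$.

Take an $(\omega/2)$-net $U$ of the unit sphere, independent of $k$, with $|U|\le(5/\omega)^d$. By (10), some $u\in U$ satisfies
$$u^\top(x_j-x_k)\ge\frac\omega2\|x_j-x_k\|\ge\frac{\omega\|\Delta_k\|}{8\sqrt d}\qquad\text{for all }j>k.$$
So $\inf_{j\ge k}u^\top x_j$ increases by at least this last amount at step $k$. For each $u$, that infimum is nondecreasing in $k$ and its total increase is at most $R$. The length is therefore at most $(8\sqrt d/\omega)(5/\omega)^dR$, which is the stated bound. ∎

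### D. Proof of Lemma 2

*Step 1: a polygon.* Two unit vectors at an acute angle $\alpha$ can be written as $(\cos\beta,\sin\beta)$ and $(\sin\beta,\cos\beta)$, with $\beta=\pi/4-\alpha/2$. The matrix $\operatorname{diag}(\tan\beta,\cot\beta)$, extended by the identity, maps the first to the second. Its condition number is $(1+\sin\alpha)/(1-\sin\alpha)$.

Consequently, for each $t>0$, some $A(t)\succ0$ with condition number at most $\kappa$ maps $P'(t-)$ to $v(t-)$. These matrices are uniformly bounded, because $v$ is bounded and $v^\top P'\ge c$.

Since $P$ is Lipschitz and $T$ is finite, (4) gives an $\omega>0$ such that
$$v(t-)^\top(P(s)-P(t))\ge\omega\|P(s)-P(t)\|\qquad(0<t\le s\le T).$$
Take a partition $0=t_0<\dots<t_N=T$ containing all jumps of $P'$ and $v$. Set $p_k=P(t_k)$ and $A_k=A(t_{k+1})$. If the partition is fine enough, then consecutive vertices are distinct, the polygon has length greater than $\ell/2$, and $A_k(p_{k+1}-p_k)/(t_{k+1}-t_k)$ is within $\omega$ of $v(t_{k+1}-)$. Thus

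$$(p_{k+1}-p_k)^\top A_k(p_j-p_{k+1})\ge0\qquad(j>k).\tag{12}$$

Rescale each $A_k$ so that its eigenvalues lie in $[1,\kappa]$.

*Step 2: a linear program.* For positive integers $T_k$, put $\delta_k=(p_{k+1}-p_k)/T_k$ and $w_k=\|\delta_k\|_{A_k}^2$. Make the following choices in order.

- Choose $T_0,T_1,\dots$ so that $4\kappa\|\delta_k\|^2\le w_i$ whenever $i<k$.
- Choose $\gamma_0\in(0,1]$ with $4\gamma_0^2\le\min_iw_i$.
- Choose $\varepsilon_0,\varepsilon_1,\ldots>0$ so that $26\kappa\varepsilon_i<\gamma_0$ for all $i$, and $26\kappa\varepsilon_i<\varepsilon_kw_k$ whenever $k<i$.

Write $x=(p,\gamma)$, and take $f_0=\gamma$ and $x_0=(p_0,\gamma_0)$. To each edge $i=0,\dots,N-1$, attach the affine constraint and matrix
$$f_{i+1}(p,\gamma)=\varepsilon_i\big[-4\delta_i^\top A_i(p-p_{i+1})-w_i\big]-\gamma,\qquad H_{i+1}=\varepsilon_i\operatorname{diag}(A_i,1).$$
Finite differences of affine functions are exact. Around $(p,\gamma)$, the ellipsoid of edge $i$ therefore consists of the points $(p^+,\gamma^+)$ with

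$$\varepsilon_i\Big[-4\delta_i^\top A_i(p^+-p_{i+1})-w_i+2\|p^+-p\|_{A_i}^2+2(\gamma^+-\gamma)^2\Big]\le\gamma^+.\tag{13}$$

Let $X=\operatorname{conv}\{p_0,\dots,p_N\}\times[0,1]$. When both points lie in $X$, the bracket in (13) is at most $26\kappa$. In particular, $x_0$ is strictly feasible.

Finally, add the facet inequalities of a polytope of diameter at most $3$ that contains $X$ in its interior. Give them the matrix $\varepsilon I$, with $\varepsilon$ so small that their local balls around any point of $X$ contain $X$. Assumptions 1–3 now hold with $R\le3$.

*Step 3: the iterates for $\mu=0$.* Suppose the current iterate is strictly feasible, with $0<\gamma\le\gamma_0$ and $p=p_k+t\delta_k$ for an integer $0\le t<T_k$.

The lowest point of the ellipsoid of edge $k$ has $p^+=p+\delta_k$, since this choice minimizes the bracket in (13) over $p^+$. There the bracket is at least $(4(T_k-t-1)+1)w_k\ge w_k$. The ellipsoid also contains the current iterate, so
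$$\varepsilon_kw_k\le\gamma^+\le\gamma.$$
This lowest point lies in all the other local sets:

- For $i>k$, the left-hand side of (13) is at most $26\kappa\varepsilon_i<\gamma^+$.
- For $i<k$, inequality (12) bounds the bracket by $-w_i+2\kappa\|\delta_k\|^2+2\gamma_0^2\le0$.
- For the polytope constraints, it suffices that the point lies in $X$.

It is therefore the next iterate, and it is strictly feasible by Lemma 1. By induction, the $p$-components of the first $\sum_kT_k$ steps traverse the whole polygon. These steps have total length greater than $\ell/2$.

*Step 4: positive $\mu$.* At strictly feasible points, the compact convex set $\mathcal S(x)$ has a Slater point and depends continuously on $x$. The solution of (3) is unique, so by Berge's maximum theorem it is continuous in $(x,\mu)$, including at $\mu=0$. The finitely many steps above thus have length greater than $\ell/2$ for all small $\mu>0$. For a prescribed $\mu$, multiply $f_0$ by a large constant, which has the same effect as dividing $\mu$ by that constant. ∎
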